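# A Short Proof Of The Sharp Upper Bound For The Expected Number Of Shadow Vertices Under Rotation Symmetry

Claude

*Autonomous unpublished manuscript*

*An explicit constant for independent, rotation symmetric restrictions, which need not be identically distributed*

## Abstract

Let $m\ge n\ge 2$, and let $a_1,\dots,a_m,u,v$ be independent random vectors in $\mathbb R^n\setminus\{0\}$, each with a rotation symmetric distribution. Project the polyhedron $X=\{x\mid a_1^Tx\le 1,\dots,a_m^Tx\le 1\}$ orthogonally on the plane spanned by $u$ and $v$, and let $S$ count the vertices of $X$ whose images are vertices of the projection. For identically distributed vectors, Borgwardt proved in 1999 that $E(S)\le Const.\cdot n^2\,m^{1/(n-1)}$. This order is best possible. His proof takes about sixty pages.

We give a short, elementary and self-contained proof of

$$E(S)\le \pi\, n^2\,\bigl[2(m-n+1)\bigr]^{\frac1{n-1}} .$$

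The new step concerns the line on which $n-1$ given restrictions are active. Suppose that the slack of a further restriction is fixed at the point of this line nearest to the origin. Then the more steeply this restriction cuts the line, the more likely it is that the intersection point is feasible. Chebyshev's inequality for monotone functions turns this observation into the required estimate.

**AMS classification:** 90C05, 60D05, 52A22, 68Q25

**Key words:** linear programming, shadow vertex algorithm, average-case analysis, stochastic geometry

## 1 Shadow vertices and their role in the Simplex-Method

Consider the linear program

$$\text{maximize } v^Tx\quad\text{subject to}\quad x\in X:=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le 1\},\qquad m\ge n\ge2. \tag{1}$$

We write lin, conv and cone for linear, convex and conical hulls. Let $L=\operatorname{lin}(u,v)$ be a plane and $\Pi_L$ the orthogonal projection on it. A vertex $x$ of $X$ is a *shadow vertex* if $\Pi_L(x)$ is a vertex of $\Pi_L(X)$. The number of shadow vertices is denoted by $S$. The shadow vertex algorithm passes from the optimum for $u$ to the optimum for $v$ through such vertices only, so $S$ bounds its number of pivot steps.

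Our stochastic assumption is the following.

$$\begin{gathered}\text{The vectors } a_1,\dots,a_m,u,v \text{ are independent, and each has}\\ \text{a rotation symmetric distribution on } \mathbb R^n\setminus\{0\}.\end{gathered} \tag{2}$$

No densities, moments or bounded supports are required, and $X$ may be unbounded. Borgwardt's rotation symmetry model (RSM) is the special case in which all the distributions coincide. We write $E_{m,n}(S)$ for the expected value of $S$.

Under RSM, Borgwardt (1982a) obtained the order $n^2m^{1/(n-1)}$ for fixed $n$ and $m\to\infty$. For all $m\ge n$, the order $n^3m^{1/(n-1)}$ was established in Borgwardt (1982b, 1987), and the factor $n^3$ was lowered to $n^{5/2}$ in Borgwardt (1994). The main theorem of Borgwardt (1999) lowers it to $n^2$. We prove that theorem in a somewhat stronger form.

**Theorem 1**

*Under assumption (2), for all $m\ge n\ge 2$,*

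$$E_{m,n}(S)\;\le\;\pi\,n^2\,\bigl[2(m-n+1)\bigr]^{\frac1{n-1}}\;\le\;2\pi\, n^2\,m^{\frac1{n-1}}. \tag{3}$$

**Corollary 1**

*The bound (3) remains true if $\operatorname{lin}(u,v)$ is replaced by a fixed plane through the origin, or by any random such plane independent of $(a_1,\dots,a_m)$.*

**Proof**

Rotating the plane and all the $a_i$ together does not change $S$, and the joint distribution of the $a_i$ is invariant under rotations. Hence all fixed planes give the same expected value. □

The dimension-by-dimension method of Borgwardt (1987) solves (1) from scratch. It runs the shadow vertex algorithm on $X_k:=X\cap\mathbb R^k$ for $k=2,\dots,n$, where $\mathbb R^k$ is the span of the first $k$ coordinate vectors. Our argument also gives Borgwardt's (1999, Theorem 2) bound for these stages.

**Theorem 2**

*Assume (2) and $m\ge n\ge k\ge 2$. Let $S^{(k)}$ be the number of shadow vertices of $X_k$ with respect to a two-dimensional subspace of $\mathbb R^k$ that is independent of $(a_1,\dots,a_m)$. Then*

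$$E_{m,n}(S^{(k)})\le \pi\,n\,k\,\bigl[2(m-k+1)\bigr]^{\frac1{n-1}}. \tag{4}$$

Apart from Borgwardt (1999), we are not aware of a proof of the order $n^2m^{1/(n-1)}$ for all dimensions and all RSM-distributions. Newman (2019) gives a short argument for the uniform distribution on the sphere, with $n$ fixed and additional logarithmic factors. Dadush and Huiberts (2020) obtain shadow bounds for Gaussian and Laplace perturbations under smoothness and tail conditions. Göhl and Borgwardt (2014) treat cylindric distributions. Bonnet, Dadush, Grupel, Huiberts and Livshyts (2021) use Borgwardt's theorem to bound diameters of random polytopes.

The framework of our proof is due to Borgwardt (1987). He expresses $E_{m,n}(S)$ by spherical angles of the facets of normal cones, and compares these with the angles of the full cones by means of an inscribed pyramid. Sections 2 and 3 reprove these two facts (compare formulas (30)–(32), (39) and (48) in Borgwardt (1999)). Our conditioning on a line is the primal form of his pointwise comparison. A related way of counting, in which a total length is divided by the expected length of one edge, appears in Kelner and Spielman (2006) and in Dadush and Huiberts (2020).

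To reach the factor $n^2$, Borgwardt (1999) gives up the pyramid. He derives an exact density for the spherical angle, studies its convexity, splits a quotient of multiple integrals into three regions, and modifies the radial distribution in the hardest of them. We show that the pyramid is sufficient. Our contribution is Proposition 3 in Section 4, which takes the place of Sections 4–7 and the Appendix of that paper.

## 2 Reduction to a sum of spherical angles

This section fixes the notation and removes the projection plane from the problem.

Let $\Omega_k$ and $\omega_k$ be the unit ball and the unit sphere of $\mathbb R^k$, and let $\lambda_k$ be $k$-dimensional Lebesgue measure. Put $\kappa_k:=\lambda_k(\Omega_k)$, with $\kappa_0=1$, and

$$\mu_k:=\frac{2\kappa_{k-1}}{k\,\kappa_k}\qquad(k\ge1).$$

The recursion $\kappa_n=\frac{2\pi}{n}\kappa_{n-2}$ gives

$$\mu_n\,\mu_{n-1}=\frac{2}{\pi(n-1)}. \tag{5}$$

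Set $c_i:=a_i/\|a_i\|$ and $b_i:=1/\|a_i\|>0$, so that

$$X=\{x\mid c_i^Tx\le b_i,\ i=1,\dots,m\}.$$

By (2), the $c_i$ are independent, uniformly distributed on $\omega_n$, and independent of $(b_1,\dots,b_m)$.

Almost surely any $n$ of the $c_i$ are linearly independent. Thus any $n$ of the hyperplanes $c_i^Tx=b_i$ meet in a single point. This point is not the origin, and it lies on a further one of the hyperplanes with probability zero. We discard these null events. Then exactly $n$ restrictions are active at each vertex of $X$.

In the following, $\Delta$ runs through the $(n-1)$-element subsets of $\{1,\dots,m\}$, and $j$ through the indices outside $\Delta$. We define:

- $\ell_\Delta:=\{x\mid c_i^Tx=b_i \text{ for all } i\in\Delta\}$, a line that misses the origin;
- $z_\Delta$, a unit direction vector of $\ell_\Delta$, which is normal to the hyperplane $H_\Delta:=\operatorname{lin}(c_i\mid i\in\Delta)$;
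- $x_{\Delta j}$, the point of $\ell_\Delta$ with $c_j^Tx=b_j$;
- $I_{\Delta j}$, the indicator of the event $x_{\Delta j}\in X$.

The points $x_{\Delta j}$ with $I_{\Delta j}=1$ are the vertices of $X$, and each vertex arises from exactly $n$ pairs $(\Delta,j)$. The normal cone at such a vertex, that is, the set of objective vectors maximized there, is

$$C_{\Delta j}:=\operatorname{cone}(c_i\mid i\in\Delta\cup\{j\}).$$

Its $n$ facets are the cones $C_\Delta:=\operatorname{cone}(c_i\mid i\in\Delta)$ belonging to those $n$ pairs. The spherical angles of these cones are

$$V_{\Delta j}:=\frac{\lambda_n(C_{\Delta j}\cap\Omega_n)}{\kappa_n},\qquad W_\Delta:=\frac{\lambda_{n-1}(C_\Delta\cap\Omega_n)}{\kappa_{n-1}}.$$

**Proposition 1**

$$E_{m,n}(S)\le E\Bigl(\sum_{\Delta,j} W_\Delta\, I_{\Delta j}\Bigr). \tag{6}$$

**Proof**

Fix $a_1,\dots,a_m$. Almost surely $L=\operatorname{lin}(u,v)$ is a plane contained in none of the $H_\Delta$.

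Let $x$ be a shadow vertex with normal cone $C$. Since $w^T\Pi_L(y)=w^Ty$ for $w\in L$, the normal cone of $\Pi_L(X)$ at $\Pi_L(x)$, taken within $L$, is $C\cap L$. It is two-dimensional because $\Pi_L(x)$ is a vertex, and it contains no line because $C$ contains none. So it has two boundary rays, and these span $L$. Both rays lie on the boundary of $C$, and no facet of $C$ contains both. Hence $L$ meets at least two facets of $C$ outside the origin. Writing $\mathbf 1[\cdot]$ for an indicator, we obtain

$$2S\le\sum_{\Delta,j} I_{\Delta j}\,\mathbf 1\bigl[L\cap C_\Delta\ne\{0\}\bigr].$$

The distribution of the line $L\cap H_\Delta$ is invariant under all orthogonal maps of $H_\Delta$. It is therefore the distribution of $\operatorname{lin}(w)$ for a uniform unit vector $w\in H_\Delta$. The probability that $w$ or $-w$ belongs to $C_\Delta$ is $2W_\Delta$. Averaging over $L$, and then over the $a_i$, gives (6). □

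## 3 A pyramid bound for the spherical angles

The sum in (6) has a deterministic bound once each term is multiplied by $|z_\Delta^Tc_j|$. This factor is the sine of the angle at which the $j$-th hyperplane cuts $\ell_\Delta$. We call it the *steepness* of the cut.

**Proposition 2**

*Almost surely*

$$\sum_{\Delta,j} W_\Delta\, I_{\Delta j}\,|z_\Delta^Tc_j|\;\le\;\frac{2n}{\mu_n}. \tag{7}$$

**Proof**

The convex set $C_{\Delta j}\cap\Omega_n$ contains the pyramid with base $C_\Delta\cap\Omega_n$ and apex $c_j$. The height of this pyramid is $|z_\Delta^Tc_j|$. Therefore

$$V_{\Delta j}\;\ge\;\frac{1}{\kappa_n}\cdot\frac1n\cdot\kappa_{n-1}W_\Delta\cdot|z_\Delta^Tc_j|\;=\;\frac{\mu_n}{2}\,W_\Delta\,|z_\Delta^Tc_j|.$$

Normal cones at different vertices have disjoint interiors, so their angles add up to at most $1$. Each vertex arises from $n$ pairs, and thus $\sum_{\Delta,j}I_{\Delta j}V_{\Delta j}\le n$. The two inequalities imply (7). □

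## 4 The steepness of feasible cuts along a line

It remains to show that the steepness in (7) is not too small on average. We do this for one arbitrary fixed line.

**Proposition 3**

*Let $n\ge2$ and $M\ge1$. Fix numbers $b_1,\dots,b_M>0$ and a line $\ell\subset\mathbb R^n\setminus\{0\}$ with unit direction vector $z$. Let $c_1,\dots,c_M$ be independent and uniform on $\omega_n$, and put*

$$K:=\{x\mid c_j^Tx\le b_j,\ j=1,\dots,M\}.$$

*Let $y_j$ be the almost surely unique point of $\ell$ with $c_j^Ty_j=b_j$, and let $I_j:=\mathbf 1[y_j\in K]$. Then*

$$E\Bigl(\sum_{j=1}^M I_j\,|z^Tc_j|\Bigr)\;\ge\;\frac{n-1}{n}\,\mu_{n-1}\,(2M)^{-\frac1{n-1}}\;E\Bigl(\sum_{j=1}^M I_j\Bigr). \tag{8}$$

We use two standard tools. The first is Chebyshev's inequality for monotone functions. If $\eta$ is a bounded random variable and $g$ is bounded and nondecreasing, then

$$E\bigl(\eta\, g(\eta)\bigr)\ge E(\eta)\,E\bigl(g(\eta)\bigr). \tag{9}$$

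To see this, take expectations in $(\eta-\eta')(g(\eta)-g(\eta'))\ge0$, where $\eta'$ is an independent copy of $\eta$.

The second tool consists of elementary facts on the uniform distribution, verified in the Appendix.

**Lemma 1**

*Let $n\ge 2$, let $p,z\in\mathbb R^n$ be orthonormal, and let $c$ be uniform on $\omega_n$. Define $\rho$ and $\eta$ by*

$$\rho:=\sqrt{1-(p^Tc)^2},\qquad |z^Tc|=\rho\,\eta.$$

*(a) The variable $\eta$ is independent of $p^Tc$, and $E(\eta)=\mu_{n-1}$. Moreover, $\mu_n\le\mu_{n-1}$.*

*(b) For $0\le t\le1$ we have $P(\rho\le t)\le t^{n-1}$.*

**Proof of Proposition 3**

Let $x_0$ be the point of $\ell$ nearest to the origin. Write $x_0=d\,p$ with $d>0$ and $\|p\|=1$. Then $p\perp z$. Let $\rho_j$ and $\eta_j$ be the variables of Lemma 1 for $c=c_j$.

Let $K_j$ be the polyhedron defined by all restrictions except the $j$-th (so $K_1=\mathbb R^n$ if $M=1$). Its distribution is rotation invariant. Hence there is a function $Q_j$ with

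$$P(x\in K_j)=Q_j(\|x\|)\qquad\text{for all }x\in\mathbb R^n.$$

Since $K_j$ is convex and contains the origin, $Q_j$ is nonincreasing. The point $y_j$ depends only on $c_j$, which is independent of $K_j$, and it lies in $K$ exactly when it lies in $K_j$. Consequently

$$E(I_j\mid c_j)=Q_j(\|y_j\|). \tag{10}$$

*Step 1: Feasibility favours steep cuts.* Solving $c_j^T(x_0+sz)=b_j$ for $s$ gives

$$\|y_j\|^2=d^2+\frac{(b_j-d\,p^Tc_j)^2}{\rho_j^2\,\eta_j^2}. \tag{11}$$

Condition on $p^Tc_j$. This fixes $\rho_j$ and the numerator in (11), and by Lemma 1(a) it leaves the distribution of $\eta_j$ unchanged. Now $\|y_j\|$ is a nonincreasing function of $\eta_j$, so $Q_j(\|y_j\|)$ is a nondecreasing function of $\eta_j$. By (9),

$$E\bigl(\eta_j\,Q_j(\|y_j\|)\bigm| p^Tc_j\bigr)\;\ge\;\mu_{n-1}\,E\bigl(Q_j(\|y_j\|)\bigm| p^Tc_j\bigr).$$

Multiply by $\rho_j$, take expectations, and use (10) on both sides. The result is

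$$E\bigl(I_j\,|z^Tc_j|\bigr)\ge\mu_{n-1}\,E(I_j\,\rho_j). \tag{12}$$

*Step 2: Few feasible cuts have a small $\rho_j$.* Put $N:=E(\sum_j I_j)$. Almost surely $z^Tc_1\neq0$, so $\ell\cap K$ is not the whole line. If $x_0\in K$, then the closed interval $\ell\cap K$ is nonempty and has an endpoint, which is one of the $y_j$. Hence $P(x_0\in K)\le N$. On the other hand, $b_j>0$ implies

$$P(x_0\in K)=Q_j(d)\,P(c_j^Tx_0\le b_j)\ge\tfrac12\,Q_j(d).$$

Thus $Q_j(\|y_j\|)\le Q_j(d)\le 2N$. Together with (10) and Lemma 1(b), this yields

$$P(I_j=1,\ \rho_j\le t)\le 2N\,t^{n-1}\qquad(0\le t\le1).$$

With $\tau:=(2M)^{-1/(n-1)}\le 1$ we conclude that

$$\sum_{j=1}^M E(I_j\,\rho_j)=\int_0^1\sum_{j=1}^M P(I_j=1,\ \rho_j>t)\,dt\;\ge\; N\int_0^\tau\bigl(1-2M\,t^{n-1}\bigr)\,dt=\frac{n-1}{n}\,\tau\,N. \tag{13}$$

Summing (12) over $j$ and inserting (13) gives (8). □

## 5 Proofs of the theorems and concluding remarks

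We now combine the three propositions.

**Proof of Theorem 1**

Put $M:=m-n+1$. For a given $\Delta$, condition on $b_1,\dots,b_m$ and on the $c_i$ with $i\in\Delta$. This fixes $\ell_\Delta$ and $W_\Delta$, while the other $M$ normals remain independent and uniform. So Proposition 3 applies, with $I_j=I_{\Delta j}$. Multiply (8) by $W_\Delta$, take expectations, and sum over $\Delta$:

$$\frac{n-1}{n}\,\mu_{n-1}\,(2M)^{-\frac1{n-1}}\;E\Bigl(\sum_{\Delta,j}W_\Delta I_{\Delta j}\Bigr)\;\le\;E\Bigl(\sum_{\Delta,j}W_\Delta I_{\Delta j}\,|z_\Delta^Tc_j|\Bigr). \tag{14}$$

By Proposition 1, the expectation on the left is at least $E_{m,n}(S)$. By Proposition 2, the right side is at most $2n/\mu_n$. With (5) we obtain

$$E_{m,n}(S)\le\frac{2n^2}{(n-1)\,\mu_n\,\mu_{n-1}}\,(2M)^{\frac1{n-1}}=\pi\,n^2\,(2M)^{\frac1{n-1}}.$$

The second inequality in (3) follows from $M\le m$ and $2^{1/(n-1)}\le2$. □

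**Proof of Theorem 2**

Let $\Pi_k$ be the orthogonal projection on $\mathbb R^k$. Within $\mathbb R^k$, the polyhedron $X_k$ is defined by the vectors $\Pi_k(a_i)$. These are independent, almost surely nonzero, and rotation symmetric in $\mathbb R^k$. As in Corollary 1, we may take the plane to be spanned by two independent uniform vectors of $\omega_k$.

Apply Sections 2 and 3 in dimension $k$, so that now $|\Delta|=k-1$ and $\ell_\Delta\subset\mathbb R^k$. The unit normals are $\Pi_k(c_j)/\|\Pi_k(c_j)\|$. Since $z_\Delta\in\mathbb R^k$ and $\|\Pi_k(c_j)\|\le1$, the steepness of the $j$-th cut is at least $|z_\Delta^Tc_j|$. Hence

$$E_{m,n}(S^{(k)})\le E\Bigl(\sum_{\Delta,j}W_\Delta I_{\Delta j}\Bigr),\qquad \sum_{\Delta,j}W_\Delta I_{\Delta j}\,|z_\Delta^Tc_j|\le\frac{2k}{\mu_k}\le\frac{2k}{\mu_n},$$

where the last step uses Lemma 1(a).

A point of $\ell_\Delta$ lies in $X_k$ exactly when it lies in $X$. We may therefore apply Proposition 3 in $\mathbb R^n$, with the original $c_j$ and $b_j$. This gives (14) with $M=m-k+1$, and (4) follows from (5) as before. □

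Summing (4) over $k=2,\dots,n$ shows that, under (2), the runs of the shadow vertex algorithm in the dimension-by-dimension method take at most $2\pi n^3m^{1/(n-1)}$ pivot steps in expectation.

The explicit bound in Borgwardt (1999, Theorem 3) is at least

$$4\pi e\,n(n-1)\,[n(m-n+1)]^{1/(n-1)}.$$

The first bound in (3) is thus smaller by a factor of at least $4e(n-1)/n$.

Little further improvement is possible. For the uniform distribution on $\omega_n$, Borgwardt (1987) proved

$$\liminf_{m\to\infty}\ \frac{E_{m,n}(S)}{n^2\,m^{1/(n-1)}}\;\ge\;2\,\underline C_n,\qquad\text{where }\underline C_n\to1\text{ as }n\to\infty;$$

see also formula (186) in Borgwardt (1999). This lower bound is not used in our proofs. It shows that the factor $\pi$ in the first inequality of (3) cannot be replaced by an absolute constant below $2$. We leave open which constant in $[2,\pi]$ is the best one.

## Appendix

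**Proof of Lemma 1**

(a) Write $c=(p^Tc)\,p+\rho\,\xi$ with a unit vector $\xi\perp p$. The distribution of $c$ is invariant under the orthogonal maps that fix $p$. Hence $\xi$ is uniform on the unit sphere of $p^\perp$ and independent of $p^Tc$. Also $\eta=|z^T\xi|$.

Now let $\zeta$ be uniform on $\omega_k$, and let $q\in\omega_k$ be fixed. Orthogonal projection along $q$ maps each of the two hemispheres with poles $\pm q$ bijectively onto a $(k-1)$-dimensional unit ball, with Jacobian $|q^T\zeta|$. The sphere has area $k\kappa_k$, so

$$E|q^T\zeta|=\frac{2\kappa_{k-1}}{k\kappa_k}=\mu_k.$$

For $k=1$ both sides equal $1$. The case $k=n-1$ gives $E(\eta)=\mu_{n-1}$. The case $k=n$ gives $\mu_n=E(\rho\,\eta)\le\mu_{n-1}$.

(b) The angle $\theta$ between $c$ and $p$ has a density proportional to $\sin^{n-2}\theta$ on $[0,\pi]$. So $\rho=\sin\theta$ has the density $\gamma\, s^{n-2}(1-s^2)^{-1/2}$ on $(0,1)$, for some constant $\gamma>0$. For $0<t\le1$ it follows that

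$$\frac{P(\rho\le t)}{t^{n-1}}=\gamma\int_0^1\frac{s^{n-2}}{\sqrt{1-t^2s^2}}\,ds .$$

The right side increases with $t$, and the left side equals $1$ at $t=1$. □
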